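# Lower bounds on the growth factor of LU factorization with deterministic and randomized panel pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LU_PRRP factorization of Khabou, Demmel, Grigori and Gu chooses the pivots of each panel of $b$ columns by inspecting that panel alone. With threshold $\tau$, its block growth factor on a matrix of order $n$ is at most $(1+\tau b)^{n/b}$. We show that no rule of this kind can improve the bound by more than a constant factor in the exponent, even if it is randomized. Consider any rule that selects the pivot rows from the current panel, the step number and fresh random bits, and that uses the usual row exchanges. For every $b\ge1$ and every sufficiently large $n/b$, there is a fixed nonsingular matrix with entries $0,\pm1$ on which the rule has growth at least $(1+b)^{cn/b}$ with high probability, where $c>0$ is an absolute constant. As $b$ and $n/b$ grow, $c$ can be taken arbitrarily close to $1/8$, and to $1/4$ for rules that ignore the order and signs of the rows. Volume sampling shows that $c$ cannot exceed $1/2$. We also give a matrix on which LU_PRRP nearly attains its own bound.

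**Keywords:** LU factorization, growth factor, panel pivoting, randomized pivoting, lower bounds

## 1 Introduction

Block LU factorization alternates between factoring a panel of $b$ columns and updating the trailing matrix. To limit data movement, the pivots are normally chosen from the panel alone. Partial pivoting works this way, and so does tournament pivoting [7]. The price is a growth factor that can be exponential, as Wilkinson's example shows for partial pivoting [14].

Khabou, Demmel, Grigori and Gu [8] showed that a better use of the panel lowers this price. Their algorithm LU_PRRP uses a strong rank revealing QR factorization to bound the block multipliers by $\tau$. This gives the growth bound $(1+\tau b)^{n/b}$, so the logarithm of the growth drops from order $n$ to order $(n/b)\log b$. They report that they found no matrix attaining the bound. It is therefore natural to ask how much more can be gained from one panel.

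Randomization is the obvious candidate. A bad example for a deterministic rule is built with knowledge of every pivot. Against a randomized rule the matrix must be fixed in advance, and one unexpected pivot can stop the growth.

The closest earlier work is that of Shah and Urschel [10]. They prove that randomized partial pivoting, which samples a pivot with probability proportional to a power of its magnitude, is unstable in the worst case. That result concerns one family of rules with $b=1$. They also prove that every nonsingular matrix has a row order with polynomial growth, so a general lower bound has to exploit what the rule cannot see. Recent work on random matrices [11, 12] treats the different situation in which the input is random and the rule is fixed.

Our main result is a lower bound $(1+b)^{cn/b}$, for every $b$ and large $n/b$. It applies to every rule that sees only the current panel and the step number and draws fresh random bits. The rule may use unlimited computation and may depend arbitrarily on the positions of the rows. Thus, for fixed $\tau$, the order $(n/b)\log(1+b)$ obtained in [8] is optimal in this class, including the logarithm.

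The proof has three ingredients.

1. The row that carries the growth is hidden among fresh rows that look the same within one panel. With mutually unbiased bases, this yields a power of $b$ in two panels.
2. Such a step fails with a probability that does not decrease with $n$. We therefore add a hierarchy of checkpoints from which the growth resumes after a failure, at constant amortized cost. This is in the spirit of fault tolerant computation [13, 6].
3. A minimax choice of the rows prevents the rule from recognizing the important row by its position.

Section 2 defines the class of rules and states the theorem. Section 3 describes the elementary steps, and Section 4 assembles them and proves the theorem. Section 5 examines LU_PRRP and volume sampling, and Section 6 lists open questions. Two technical proofs are in the appendices.

## 2 Panel pivoting rules

### 2.1 Definitions and main result

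Let $A$ be nonsingular of order $n=Nb$. Arithmetic is exact. At step $t$ the active matrix $A^{(t)}$ has order $n-(t-1)b$, and its first $b$ columns form the panel.

A *panel rule* assigns to each $t$ and each panel a probability distribution on the choices of $b$ rows that form a nonsingular block. Each step uses independent random bits. The selected rows are exchanged into the top $b$ positions. Rows that are neither selected nor in these positions stay in place. The Schur complement is $A^{(t+1)}$.

With this convention for exchanges, partial pivoting, CALU [7], and the algorithms LU_PRRP and CALU_PRRP of [8] are panel rules. A rule is *symmetric* if the distribution of the selected set commutes with permutations of the rows of the panel and is unaffected by changes of their signs.

We use the block growth factor
$$g=\max_t\|A^{(t)}\|_{\max}/\|A\|_{\max}.$$
It is a lower bound for Wilkinson's growth factor, however the diagonal blocks are factored.

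**Theorem 1.**

(a) *There are absolute constants $c>0$ and $N_0$ with the following property. For all $b\ge1$, all $N\ge N_0$ and every panel rule, there is a nonsingular $A\in\{0,\pm1\}^{n\times n}$ such that*
$$\Pr\big[\,g\ge(1+b)^{cN}\,\big]\ge1-N^{-1/100}.$$

(b) *Let $\varepsilon>0$. If $b$ and $N$ are sufficiently large in terms of $\varepsilon$, one can take $c=1/8-\varepsilon$. If moreover the rule is symmetric, one can take $c=1/4-\varepsilon$.*

(c) *Both statements also hold with a real matrix of spectral condition number at most $n^2$ in place of a matrix with entries $0,\pm1$.*

The constants in our proof are very large, and we have not tried to optimize them.

### 2.2 The algebra

We index vectors by the original rows. At a given moment, let $W$ be the span of the columns already processed, and write $x\equiv y$ if $x-y\in W$. Let $\rho(x)$, the *reduced* vector, be the unique vector congruent to $x$ that vanishes on the eliminated rows. The active matrix consists of the reduced columns of $A$. The unit vectors of the active rows are linearly independent modulo $W$.

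We will construct the first $T<N$ panels. The rows after the first $Tb$ are called *working rows*. Panel $t$ has some number $k_t\le b$ of *effective* columns, supported on working rows. It is filled up with the unit vectors of $b-k_t$ of the rows $(t-1)b+1,\dots,tb$.

Any rule must select these $b-k_t$ rows together with $k_t$ working rows. The rows that move into the vacated working positions vanish in all of the first $T$ panels. Hence active working rows never move, and *what the rule sees at step $t$ is determined by $t$ and the reduced effective columns*. From now on we mention only effective columns. Appendix B checks that all our panels have full rank modulo the earlier ones.

A *label* is a vector $\pm e_r$, where $r$ is a working row. A vector $x$ is *clean* if $\rho(x)$ is a label. That label is the *holder* of $x$, and we say that $x$ is held on its row.

A *segment* is a sequence of consecutive panels together with an input label $u$, a set of own rows not used earlier, and an output label $v$ on an own row. Each of its columns must be a combination of $u$ and labels on own rows.

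Suppose that $u$ is clean when the segment starts. By induction, all reduced columns of the segment are supported on the row of the holder and on the own rows, so no other working row is eliminated. If $v$ is clean at the end, with holder $\beta$, we call $\beta^T\rho(u)$ the *gain* of the segment.

Gains multiply when the output of one segment is the input of the next. Indeed, after the first segment $\rho(u)=G\beta+z$, where $G$ is its gain and $z$ is supported on rows that the second segment does not touch.

Our aim is a long segment with a large gain. If its input is used as the next column of $A$, the gain appears, up to sign, as an entry of $A^{(T+1)}$.

## 3 Forks and amplifiers

### 3.1 The algebra

We use two kinds of segments, called *gadgets*. Each has a tolerance $f$, where $1/f\ge2$ is an integer, and uses $s$ labels on distinct fresh rows.

**Forks.** Let $h=3/f^2$ and $h'=6/f^3$. A fork with input $u$ uses labels $\ell_i,\ell_i'$ for $i\le h$ and $\ell''_j$ for $j\le h'$. It has the following columns, one per panel, in this order:
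$$u+\ell_i+\ell_i'\quad(1\le i\le h),\qquad \ell_i-\ell_1\quad(2\le i\le h),\qquad \ell_j''-\ell_1\quad(1\le j\le h').$$
The first $h$ panels are its *trials*. Its first output is $v=-\ell_1$ and its second output is $w=-\ell_1'$. At the end,
$$u\equiv v+w,\qquad \ell_i\equiv\ell_j''\equiv-v,\qquad \ell_i'\equiv-w.$$

**Lemma 2.**

(i) *If $u$ is clean and its holder is eliminated in a trial, then at the end $v$ and $w$ are held on two distinct rows of the fork. The gain to $v$ is $1$.*

(ii) *Let $x=\rho(u)$ at the start be arbitrary. Suppose that at the end $v$ is not held on a row of the fork. Then there is an $i$ such that, for every $j$, the column $\ell''_j-\ell_1$ reduces to $x+\ell_i'+\ell_j''$ and the rule eliminates the row of $\ell_j''$.*

*Proof.* (i) The fork has $s-1$ columns, so two rows remain among its $s$ rows and the row of the holder. Both are rows of the fork. By independence modulo $W$, one is in the class of $v$ and the other is in the class of $w$. Finally, $\rho(u)=\rho(v)+\rho(w)$.

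(ii) Consider the moment after the second group of columns, or after any later column. The number of active rows of the fork introduced so far is one plus the number of older rows that the fork has eliminated. Each class has at most one active row. Once the class of $v$ has one, it keeps one, because each later column reduces to a difference of two labels of this class.

So under our hypothesis the class of $v$ has no active row at any of these moments. Then no older row is eliminated, a single $\ell_i'$ stays active throughout, and $\rho(\ell_1)=-x-\ell_i'$. ∎

A *merge* of $x$ and $x'$ is a panel with the single column $x-x'$. If they are held on distinct rows, one of these rows is eliminated and the other then holds both. A *doubling* is a fork followed by a merge of its two outputs. In case (i) its gain is $2$.

**Amplifiers.** Let $k=1/f$, and let $q\ge k$ be a power of two with $M=kq^2\le b$. We use the mutually unbiased bases of Wocjan and Beth [15].

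Choose distinct $\theta_1,\dots,\theta_k\in\mathbb F_q$. The rows of the $q^2\times q^2$ matrix $F_a$ are the functions
$$(\xi,\zeta)\longmapsto\chi(\xi)\,\mathbf 1[\zeta=\theta_a\xi+\omega]$$
on $\mathbb F_q^2$, where $\omega\in\mathbb F_q$ and $\chi$ is an additive character. The entries are $0,\pm1$, and $F_aF_a^T=qI$. Lines of different slopes meet exactly once, so $F_aF_{a'}^T$ has entries $\pm1$ for $a\ne a'$. Put
$$F=\begin{bmatrix}F_1\\F_2\\\vdots\\F_k\end{bmatrix},\qquad C=\begin{bmatrix}F_1&\cdots&F_1\\-F_2&&\\&\ddots&\\&&-F_k\end{bmatrix}.$$
The ranges of $F$ and $C$ are orthogonal complements in $\mathbb R^M$. The $i$th column $y^{(i)}$ of $FF^T$ equals $q$ at position $i$, vanishes on the rest of the block containing $i$, and equals $\pm1$ elsewhere.

An amplifier chooses $i\in\{1,\dots,M\}$ uniformly, sets $\ell_i=u$, and uses $s=M-1$ fresh labels $\ell_j$, $j\ne i$. It has two panels.

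- The first panel, its only *trial*, is $[\ell_1,\dots,\ell_M]\,C$.
- The second panel has the columns $\ell_j$, for $j\ne i$ in the block of $i$.

Write $y=y^{(i)}$. The output is $v=y_{j_0}\ell_{j_0}$, where $j_0$ is the first index outside the block of $i$.

**Lemma 3.** *If $u$ is clean and its holder is eliminated in the trial, then at the end $v$ is held on a row of the amplifier and the gain is $q$.*

*Proof.* In the coordinates $\ell_1,\dots,\ell_M$, a vector orthogonal to both panels has the form $Fz$, with $z$ orthogonal to all other rows of $F$ in the block of $i$. It is therefore a multiple of $y$. So the $M-1$ columns span $y^\perp$, and $\ell_j\equiv y_jv$ for every $j$. In particular $u\equiv qv$.

Exactly one of the $M$ rows involved stays active, and it is the row of some $\ell_j$ with $j\ne i$. Since $\ell_j\not\equiv0$, we have $y_j=\pm1$. ∎

### 3.2 Probability of failure

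Fix the steps occupied by a gadget. Let $\sigma(\alpha;\ell)$ be the probability that the holder $\alpha$ of its input survives all trials when the fresh labels are $\ell=(\ell_1,\dots,\ell_s)$. For an amplifier this includes the average over $i$. We set $\sigma=0$ if two of these $s+1$ labels share a row.

As long as $\alpha$ survives, the reduced trial columns are obtained by replacing $u$ by $\alpha$. Hence $\sigma$ does not depend on the earlier history. This is where we use the fact that the rule has no memory.

**Lemma 4.** *Let $d\in\{2,3\}$. Let $\pi_1,\dots,\pi_h$ be functions of $d$ labels with values in $[0,1]$. Assume that the sum of each $\pi_j$ over the $d$ cyclic shifts of its arguments is at most $d-1$. If $X$ and all the $X_{ja}$ are independent with a common distribution $\mu$, then*
$$\mathbb E\prod_{j=1}^h\pi_j(X,X_{j2},\dots,X_{jd})\le(d/h)^{1/(d-1)}.$$

*Proof.* Let $\bar\pi_j(x)=\mathbb E\,\pi_j(x,X_{j2},\dots,X_{jd})$ and $B_\eta=\{x:1-\bar\pi_j(x)\le\eta\}$. Restricting all $d$ arguments to $B_\eta$ and averaging over the shifts gives $\eta\,\mu(B_\eta)\ge\mu(B_\eta)^d/d$. Thus $\mu(B_\eta)\le(d\eta)^{1/(d-1)}$. By Jensen's inequality,
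$$\mathbb E\,\bar\pi_j(X)^h\le\mathbb E\,e^{-h(1-\bar\pi_j(X))}=\int_0^\infty he^{-h\eta}\mu(B_\eta)\,d\eta\le(d/h)^{1/(d-1)}.$$
The expectation in the lemma equals $\mathbb E\prod_j\bar\pi_j(X)$, so Hölder's inequality finishes the proof. ∎

Consequently, for either gadget and any distribution $\mu$,
$$\mathbb E\,\sigma(\alpha;\ell)\le f\qquad\text{if }\alpha,\ell_1,\dots,\ell_s\text{ are independent with distribution }\mu.\tag{1}$$
For a fork, this is Lemma 4 with $d=3$. For an amplifier, the panel seen by the rule is independent of $i$, and only $M/k$ of its $M$ rows survive.

For symmetric rules we already obtain a small explicit example. Take $b=1$, use working rows only, and chain $60$ doublings with $h=22$ and $h'=0$. Append the first input as the last column. A holder survives each trial with probability $2/3$. So on this one matrix of order $2641$, every symmetric rule has $g\ge2^{60}$ with probability at least $1-60(2/3)^{22}>0.99$.

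A plain chain of this kind needs longer and longer forks as $n$ grows, and so it misses the exponential rate. The next section removes this loss.

## 4 Recovering from failures

### 4.1 The construction

Let $K=2^{44}$, let $R\ge100K$ be a sufficiently large integer, and put $R_j=2^jR$.

A *block of level $0$* is one of the following segments. The same choice is used throughout.

- One doubling of tolerance $R^{-2}$. In this case we put $Q=2$.
- A chain of $R^8$ amplifiers of tolerance $R^{-9}$. In this case we put $Q=q^{R^8}$.

A *block of level $j\ge1$* with input $u$ has five stages. The forks in stages 1, 3 and 4 have tolerance $R_j^{-2}$.

1. Fork $u$ into $v$ and $w$. The output $w$ is the checkpoint.
2. Starting from $v$, run a chain of $K$ blocks of level $j-1$, the *children*.
3. Fork the output of the last child, and call the first output $v'$.
4. Draw $\kappa$ uniformly from $\{1,\dots,R_j\}$. Starting from $w$, run a chain of $R_j$ forks through their first outputs. Follow each of the first $\kappa$ by a merge of its outputs, and each of the others by a panel with no effective column. Call the final output $w'$.
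5. Merge $v'$ and $w'$. The output of the block is $v'$.

Stage 3 is designed to produce a clean vector even when the children have failed. Stage 4 is designed to prevent that vector from cancelling the checkpoint.

The *own gadgets* of a block are those that are not in its children. Its *exits* are its last gadget if the level is $0$, and otherwise the fork of stage 3 and the last fork of stage 4.

The *predecessors* of a gadget are the exits of the block whose output is its input. If there is no such block, its predecessor is the gadget that produces its input. A gadget of tolerance $f$ has at most two predecessors, and their tolerances are at least $f^5$.

The whole construction is a chain of blocks of one level $J$. Its input is a label called the *source*, and its first gadget has no predecessor.

### 4.2 Choice of the rows

Inequality (1) requires the holder and the fresh labels to have the same distribution. An actual holder, however, has been selected by the rule. We deal with this by choosing the rows carefully, at the cost of declaring a few gadgets *defective*.

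The input of a gadget is *regular* if it is held on the source row or on a row of a nondefective predecessor. A nondefective gadget *malfunctions* in either of two cases:

- its input is regular and the holder survives the trials;
- it is a fork, and at its end the first output is not held on one of its rows.

Put $\Lambda=\log_2(1+b)$. To each gadget attach the integers
$$P=\begin{cases}s^2/f&\text{for a fork,}\\ s&\text{for an amplifier,}\end{cases}\qquad L=\lceil\Lambda/f^3\rceil,\qquad S=LP,\qquad H=6S^2/f.\tag{2}$$

A *layout* fixes the source and the set of defective gadgets. It also gives each gadget a set of rows, and a distribution for its $s$ labels on distinct rows of that set. These sets are pairwise disjoint and avoid the source row. Given the layout, the labels of different gadgets are drawn independently.

**Lemma 5.** *Suppose that there are at least $4\sum H$ working rows, the sum being over all gadgets. Then there is a random layout with the following properties.*

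(i) *A gadget of tolerance $f$ is defective with probability at most $2f$.*

(ii) *For every outcome of the layout, a nondefective gadget malfunctions with probability at most $4f$, conditionally on everything that happens before it starts.*

*For a symmetric rule, $1+\sum s$ working rows suffice.*

The proof is in Appendix A.

### 4.3 Growth factor

Consider a block of level $j\ge1$. If $v$ is clean after stage 1 and $v'$ is clean after stage 3, let $G$ be the gain of stages 2 and 3 together. We say that *cancellation* occurs if
$$|G+2^\kappa|<\max(1,|G|/2).$$
At most two values of $\kappa$ satisfy this inequality, and $G$ is determined before $\kappa$ is used. So cancellation has conditional probability at most $2/R_j$.

A block is *faulty* if one of its own gadgets is defective or malfunctions, or if its own $\kappa$ causes cancellation. A faulty child does not make its parent faulty. A block of level $0$ is *lost* in a block $B$ if it lies in some subblock of $B$, possibly $B$ itself, that has a faulty child.

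**Lemma 6.** *Suppose that $B$ is not faulty and that the input of its first gadget is regular. Then its output is held on a row of an exit, and its gain has absolute value at least $Q^D2^{-E}$. Here $D$ counts the blocks of level $0$ in $B$ that are not lost in $B$, and $E$ counts the blocks of positive level in $B$, including $B$ itself when its level is positive.*

*Proof.* At level $0$ this follows from Lemmas 2 and 3. Let the level be positive.

After stage 1, $v$ and $w$ are held on distinct rows of the first fork. Stages 2 and 3 form a segment with input $v$, so they do not touch the holder of $w$. The fork of stage 3 does not malfunction, so $v'$ has a holder $\beta$ on one of its rows, whatever the children do. Stage 4 has gain $2^\kappa$, and $w'$ has a holder $\beta'$ on a row of its last fork.

At this point $\rho(v)$ and $\rho(w)$ have disjoint supports. Hence
$$\rho(u)=G\beta+2^\kappa\beta'+z,$$
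where $z$ vanishes on the rows of $\beta$ and $\beta'$. After the merge the output is held by $\beta$ or $\beta'$, and the gain is $G+2^\kappa$. Its absolute value is at least $\max(1,|G|/2)$.

If a child is faulty, then $D=0$ and we are done. Otherwise the induction hypothesis applies to each child in turn. The input of stage 3 is then regular, so that stage has gain $1$, and $G$ is the product of the gains of the children. ∎

*Proof of Theorem 1.* Suppose that there is room for $m$ blocks of level $0$, together with their share of the higher levels. We determine $m$ below. Let $J$ be maximal with $K^J2^{J/2}\le m$, and chain $p=\lfloor m/K^J\rfloor$ blocks of level $J$. Then $p=\Theta(2^{J/2})=\Theta(m^{1/89})$ and $pK^J=(1-o(1))m$.

*Fixing the layout.* The tolerances of the own gadgets of a block of level $j$ sum to at most $2/R_j$. So the block has a defective own gadget with probability at most $4/R_j$. The expected fraction of blocks of level $0$ lost through defects is therefore at most
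$$\sum_{j\ge0}4K/R_j=8K/R.$$
Some block of level $J$ has a defective own gadget with probability at most $4p/R_J=o(1)$. By Markov's inequality, we can fix a layout in which this does not happen and the lost fraction is at most $16K/R$.

*Running the factorization.* Conditionally on the past, a block of level $j$ becomes faulty through a malfunction or cancellation with probability at most $10/R_j$. Let $Y_i\in[0,1]$ be the fraction of blocks of level $0$ lost for these reasons in the $i$th block of level $J$. Its expectation, given the history before that block, is at most $20K/R$.

Apply Azuma's inequality and a union bound. Except with probability
$$\exp\!\big(-pK^2/(2R^2)\big)+10p/R_J=O_R(m^{-1/89}),\tag{3}$$
the average of the $Y_i$ is at most $21K/R$ and no block of level $J$ is faulty. Lemma 6 then shows that the total gain $\Gamma$ satisfies
$$\log_2|\Gamma|\ge pK^J\left[\Big(1-\frac{37K}{R}\Big)\log_2Q-\frac1{K-1}\right].\tag{4}$$

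By averaging, we can fix all the labels and all the choices of $i$ and $\kappa$ so that (3) still bounds the probability of failure. That probability is now over the random bits of the rule alone.

Append the source as the next column. It is independent of the earlier columns, since its reduction is nonzero in a successful run. Complete $A$ to a nonsingular matrix with unit vectors. All entries are $0,\pm1$, and $g\ge|\Gamma|$ in every successful run.

*Counting the rows.* A fork of tolerance $f$ has $O(f^{-3})$ panels, and (2) gives $H=O(f^{-21}\Lambda^2)$. So stages 1, 3, 4 and 5 of a block of level $j$ need $O(R_j^7)$ panels and $O(R_j^{43}\Lambda^2)$ working rows. Such a block contains $K^j=2^{44j}$ blocks of level $0$. Summing over $j$, all positive levels together cost $O(R^7)$ panels and $O(R^{43}\Lambda^2)$ working rows per block of level $0$. Each panel accounts for $b$ further rows.

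For (b) we use amplifiers, for which $H=O_R(q^4\Lambda^2)$. Let $q$ be the largest power of two not exceeding $b^{1/4}/\Lambda$. For $b$ large in terms of $R$, we have $q\ge k$ and $M\le b$, and there are $o(b)$ working rows per block of level $0$. Hence we can take
$$m=\left\lfloor\frac{N}{2R^8+O(R^7)}\right\rfloor,\qquad \log_2Q=R^8\big(\tfrac14-o(1)\big)\Lambda .$$
Choose $R$ large in terms of $\varepsilon$, and then $b$ and $N$ large. Then (4) gives $\log_2g\ge(1/8-\varepsilon)N\Lambda$, and (3) is at most $N^{-1/100}$.

For a symmetric rule, an amplifier needs only $O_R(q^2)$ rows. We then take for $q$ the largest power of two not exceeding $b^{1/2}/\Lambda$, which gives $1/4-\varepsilon$.

For (a), part (b) with $\varepsilon=1/16$ covers all $b$ above an absolute constant. For the remaining $b$, use doublings and a fixed $R$. Then $m=\Omega(N)$, and (4) gives $g\ge2^{m/2}$ for large $N$.

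Part (c) is proved in Appendix B. ∎

## 5 Growth factors of two specific rules

### 5.1 LU_PRRP

LU_PRRP applies QR with column pivoting to the transposed panel, and makes further interchanges only while some multiplier exceeds $\tau$ in absolute value [8]. A block version of Wilkinson's matrix shows that its bound is nearly attained.

**Proposition 7.** *For $b\ge\tau>1$ there is a nonsingular matrix on which LU_PRRP has $g\ge(1+\tau(b-\tau))^{N-1}$.*

*Proof.* Let $z_j=\min\{\tau,(b-j+1)/2\}$ for $j\le b$, so that $\|z\|_1\ge\tau b-\tau^2$. Put $\eta=1/(4\tau)$. Let $B$ be unit lower bidiagonal with subdiagonal entries $-(1-\eta)$. The entries of $z^TB$ lie in $[0,3/4]$. Let $D=\operatorname{diag}(1,\delta,\dots,\delta^{b-1})$ with $\delta>0$ small.

Each of the first $N-1$ panels is zero above its diagonal block, has diagonal block $BD$, and has every lower row equal to $-z^TBD$. The last panel consists of the vector of ones and the last $b-1$ unit vectors. Thus $\|A\|_{\max}=1$.

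Suppose that the first $j-1$ rows of the current diagonal block have been selected. Its $j$th row then has residual norm $\delta^{j-1}$, while every other remaining row has residual norm at most $(1-\eta+O(\delta))\delta^{j-1}$. So the diagonal block is selected. Every row of multipliers is $-z^T$, and no further interchange occurs.

The step leaves the other columns unchanged, except that the active part of the column of ones is multiplied by $1+\|z\|_1$. This happens $N-1$ times, and the final Schur complement is nonsingular. ∎

For $b=64$ and $\tau=2$ this matrix has $g=126^{N-1}$, while the analysis of [8] allows a factor $129$ per step.

### 5.2 Volume sampling

Volume sampling [3, 4] selects the row set $I$ of a panel $C$ with probability $\det(C_I)^2/\det(C^TC)$. It is a symmetric panel rule. The next bound follows by iterating an inequality of Dereziński and Warmuth [2], whose short proof we include.

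**Proposition 8.** *For every nonsingular matrix, volume sampling has $g\le n\delta^{-1/2}(1+b)^{N/2}$ with probability at least $1-\delta$.*

*Proof.* A trailing column $x$ is updated to $x'$, where $x_i'=\pm\det([C,x]_{I\cup\{i\}})/\det C_I$. By the Cauchy–Binet formula,
$$\mathbb E\|x'\|_2^2\le(b+1)\frac{\det([C,x]^T[C,x])}{\det(C^TC)}\le(b+1)\|x\|_2^2 .$$
Hence $\mathbb E\,g^2\le n^2\sum_{t=0}^{N-1}(1+b)^t\le n^2(1+b)^N$, and Markov's inequality applies. ∎

Table 1 collects the results.

*Table 1. Bounds on the exponent $c$ in the worst case block growth $(1+b)^{cn/b}$, as $b$ and $n/b$ tend to infinity. For randomized rules the bounds hold with high probability.*

| Rule | Lower bound | Upper bound |
|---|---|---|
| LU_PRRP with fixed $\tau$ | $1$ | $1$ [8] |
| Volume sampling | $1/4$ | $1/2$ |
| Best symmetric panel rule | $1/4$ | $1/2$ |
| Best panel rule | $1/8$ | $1/2$ |

## 6 Conclusions

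For large $n/b$, the best worst case value of $\log g$ among panel rules has order $(n/b)\log(1+b)$, uniformly in $b$. LU_PRRP with a fixed threshold achieves this order. Randomization can halve its exponent for wide panels, but it cannot change the order.

Two questions remain open. The first is the exact exponent, which lies between $1/8$ and $1/2$. The second is how much information a randomized rule must carry from one panel to the next in order to escape the bound. Our theorem does not cover rules that store such information or reuse a random seed across panels.

## References

[1] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, *Group fairness in committee selection*, ACM Trans. Econ. Comput., 8 (2020).

[2] M. Dereziński and M. K. Warmuth, *Unbiased estimates for linear regression via volume sampling*, Advances in Neural Information Processing Systems, 30 (2017).

[3] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Proc. SODA, 2006.

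[4] E. N. Epperly, *Adaptive randomized pivoting and volume sampling*, arXiv:2510.02513, 2025.

[5] P. C. Fishburn, *Probabilistic social choice based on simple voting comparisons*, Rev. Econom. Stud., 51 (1984).

[6] P. Gács, *Reliable computation with cellular automata*, J. Comput. System Sci., 32 (1986).

[7] L. Grigori, J. W. Demmel, and H. Xiang, *CALU: a communication optimal LU factorization algorithm*, SIAM J. Matrix Anal. Appl., 32 (2011).

[8] A. Khabou, J. W. Demmel, L. Grigori, and M. Gu, *LU factorization with panel rank revealing pivoting and its communication avoiding version*, arXiv:1208.2451, 2012.

[9] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963).

[10] R. Shah and J. Urschel, *Entry growth in Gaussian elimination*, arXiv:2608.19189, 2026.

[11] D. A. Spielman and X. Yu, *Large growth happens: Gaussian elimination with partial pivoting on random matrices*, arXiv:2610.08701, 2026.

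[12] J. Urschel, *On the growth factor of random matrices*, arXiv:2610.06785, 2026.

[13] J. von Neumann, *Probabilistic logics and the synthesis of reliable organisms from unreliable components*, in Automata Studies, Princeton, 1956.

[14] J. H. Wilkinson, *Error analysis of direct methods of matrix inversion*, J. ACM, 8 (1961).

[15] P. Wocjan and T. Beth, *New construction of mutually unbiased bases in square dimensions*, Quantum Inf. Comput., 5 (2005).

## Appendix A

We prove Lemma 5.

**Symmetric rules.** Give the gadgets arbitrary disjoint rows and declare none defective. A holder survives the trials of a fork with probability $(2/3)^h\le f$, and the trial of an amplifier with probability $1/k=f$. In the situation of Lemma 2(ii), the rows of $\ell_i'$ and $\ell_j''$ are equally likely to be eliminated. So that event has probability at most $h2^{-h'}\le f$.

**The lotteries.** Now let the rule be arbitrary. Take a pool of $3\sum H$ working rows and keep the others as spare rows. Every row of the pool has a *load*, initially zero. We process the gadgets in reverse order of time. The minimax step that follows is the one used for maximal lotteries and stable lotteries in social choice [5, 1].

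For the current gadget, let $\Delta$ be the set of distributions on labels of the current pool whose atoms are all at most $1/H$. For $\mu\in\Delta$ put $\psi_\mu(\alpha)=\mathbb E\,\sigma(\alpha;\ell)$, where the fresh labels are independent with distribution $\mu$.

By (1), $\langle\nu,\psi_\nu\rangle\le f$ for every $\nu\in\Delta$. Apply the minimax theorem to $\Delta$ and the compact convex hull of the vectors $\psi_\mu$. It gives a finitely supported random $\mu\in\Delta$, the *lottery* of the gadget, such that $\psi=\mathbb E\,\psi_\mu$ satisfies
$$\langle\nu,\psi\rangle\le f\qquad\text{for all }\nu\in\Delta .$$
Fewer than $H$ labels of the pool have $\psi>f$, since otherwise the uniform distribution on $H$ of them would violate this inequality. Remove their rows from the pool.

Let $\bar\mu(r)\le2/H$ be the probability that a label drawn from the random $\mu$ lies on row $r$. Add $H\bar\mu(r)/2$ to the load of each row $r$, and remove the rows whose load has reached $1$.

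All loads stay below $2$, and the total load is $\frac12\sum H$. So at most $\frac32\sum H$ rows are ever removed, and $\Delta$ is never empty. At the end, choose the source on a remaining row. For each gadget we then have $\psi(\alpha)\le f$ whenever $\alpha$ lies on the source row or on a row that the lottery of an earlier gadget can produce.

**The layout.** Each gadget independently draws a *list* of $L$ independent groups. A group is obtained by drawing $\mu$ from the lottery and then drawing $P$ independent labels from $\mu$. To *sample* from a list, choose a group uniformly, and choose $s$ of its entries uniformly, in order and without replacement.

Declare a gadget $\gamma$ defective in either of the following cases.

- (D1) Some row of its list occurs twice in the list, or is the source row, or occurs in the list of another gadget $\gamma'$ with $S_{\gamma'}/H_{\gamma'}\le S_\gamma/H_\gamma$.
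- (D2) For some label $\alpha$ on the source row or on a row in the list of a predecessor, the average of $\sigma(\alpha;\ell)$ over a sample $\ell$ from the list of $\gamma$ exceeds $2f$.

A nondefective gadget receives the rows of its list and samples its labels from the list. By (D1) these sets of rows are disjoint. A defective gadget receives $s$ private spare rows.

**Proof of (i).** Fix one entry of the list of $\gamma$, on row $r$. The probability that a gadget $\gamma'$ as in (D1) also draws $r$ is at most
$$\sum_{\gamma'}S_{\gamma'}\bar\mu_{\gamma'}(r)\le\frac SH\sum_{\gamma'}H_{\gamma'}\bar\mu_{\gamma'}(r)\le\frac{4S}H .$$
The source and the other entries of the same list contribute at most $2S/H$. Hence (D1) has probability at most $6S^2/H=f$.

For (D2), condition on the lists of the predecessors. For each relevant $\alpha$, the average in (D2) is a mean of $L$ independent variables in $[0,1]$, each with expectation $\psi(\alpha)\le f$. By Hoeffding's inequality [9], it exceeds $2f$ with probability at most $e^{-2Lf^2}\le(1+b)^{-2/f}$.

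The predecessors have tolerance at least $f^5$, so by (2) there are $O(f^{-50}(1+b)^2)$ relevant labels. Thus (D2) has probability $O(f^{-50}2^{-2/f})$. This is at most $f$ once $R$ exceeds an absolute constant.

**Proof of (ii).** Fix the layout and the history before a nondefective gadget. Its sample is independent of this history. If its input is regular, the holder survives with probability at most $2f$, because (D2) does not hold.

Now let the gadget be a fork. The vector $x=\rho(u)$ is fixed and vanishes on the rows of the fork. Condition on the chosen group. Let $\pi_j(\beta,\ell)$ be the probability that, at the step of the column $\ell''_j-\ell_1$, the rule eliminates the row of $\ell$ when it sees $x+\beta+\ell$. Put $\pi_j=0$ if $\beta$ and $\ell$ share a row. Then $\pi_j(\beta,\ell)+\pi_j(\ell,\beta)\le1$.

By Lemma 2(ii), the second kind of malfunction has probability at most
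$$\mathbb E\min\Big\{1,\ \sum_{i\le h}\prod_{j\le h'}\pi_j(\ell_i',\ell_j'')\Big\}.$$
Sampling from the group with replacement changes this expectation by at most $s^2/P=f$. With replacement, Lemma 4 with $d=2$ bounds it by $2h/h'=f$. The two kinds of malfunction therefore have total probability at most $4f$. ∎

## Appendix B

We check the rank of the panels and prove Theorem 1(c).

For each constructed panel $A_t$ there is a matrix $Y$, with entries in $[-1,1]$, that is orthogonal to all earlier panels and satisfies $Y^TA_t=I$. For a filling column we take the column itself. For the effective columns we proceed as follows.

- **Fork.** For the three groups of columns, take $\ell_i'$, $\ell_i-\ell_i'$ and $\ell_j''$ respectively.
- **Merge.** Its first argument is the first output of a fork whose rows have not been used since that fork ended. The vector $\sum_i(\ell_i-\ell_i')+\sum_j\ell_j''$ of that fork is orthogonal to all earlier columns. Its inner product with the merge column is $-1$ or $-2$, so we rescale it.
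- **First panel of an amplifier.** In the coordinates $\ell_1,\dots,\ell_M$, let $Y_0$ be $C/q$ with its first block row replaced by zero. Then $Y_0^TC=I$. Subtract multiples of $y^{(i)}$ from the columns of $Y_0$ so that row $i$ vanishes. The result is supported on fresh rows and has entries at most $1/q+1/q^2$ in absolute value.
- **Second panel of an amplifier.** For the column $\ell_j$ take $y^{(j)}/q$, which is orthogonal to $C$ and vanishes at position $i$.

Let $\tilde A_t$ be the projection of $A_t$ onto the orthogonal complement of the earlier panels. Since $Y^T\tilde A_t=I$ and $\|Y\|_2\le n$, its singular values lie in $[1/n,n]$. In particular, every reduced panel has full rank.

Let $Z$ be an orthonormal basis of the orthogonal complement of all $T$ panels, and put
$$\tilde A=[\tilde A_1,\dots,\tilde A_T,Z].$$
Its block columns are mutually orthogonal, so its condition number is at most $n^2$ and $\|\tilde A\|_{\max}\le n$.

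Each $\tilde A_t$ is congruent to $A_t$ modulo the earlier panels. So the first $T$ steps of the rule have the same distribution on $\tilde A$ as on $A$. After these steps the source $u$ satisfies $u\equiv ZZ^Tu$. In a successful run, some reduced column of $Z$ therefore has an entry of absolute value at least $|\Gamma|/\sqrt n$.

The growth on $\tilde A$ is thus at least $|\Gamma|/n^{3/2}$. Since $\log n=o(N\Lambda)$ as $N\to\infty$, uniformly in $b$, this loss is absorbed by an arbitrarily small change in the exponent. ∎
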